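# Dimension of Discrete Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, up to a constant factor, the dimension of the set of distributions that satisfy the global Markov property of a graph when zero probabilities are allowed. With $q$ states per variable this dimension is $q^{\delta+o(1)}$, where $\delta$ is a minor-monotone invariant that need not be an integer. The exponent is at most the treewidth plus one and is always close to this bound. Whether it equals the bound is undecidable.

## 1 Introduction

In this paper we count the parameters of an undirected graphical model that is defined by conditional independence alone. Let the vertices of a graph $G$ be variables with $q$ states each. The distributions that factor according to $G$, together with their limits, form a set of dimension $\Theta(q^{\omega})$, where $\omega$ is the size of a largest clique. We ask for the dimension $d(G,q)$ of the larger set of distributions that satisfy the global Markov property.

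We show that $d(G,q)$ is, within a factor depending only on $G$, the size of the largest code in which any two words differ on a connected set of vertices. We deduce that $d(G,q)=q^{\delta(G)+o(1)}$. If $G$ has treewidth $k-1\ge1$ and maximum degree $\Delta$, then

$$\max\Big\{\frac{k}{\Delta+1},\ \frac{c\,k}{\sqrt{\log k}}\Big\}\ \le\ \delta(G)\ \le\ k, \tag{1}$$

where $c>0$ is an absolute constant. For the square grid of side $s\ge 2$ the dimension is $\Theta(q^{s+1})$, against $\Theta(q^2)$ for the distributions that factor. For a graph on ten vertices it is $\Theta(q^{15/2})$. Finally, no algorithm decides whether the upper bound in (1) is attained.

The two definitions of a graphical model agree on strictly positive distributions, by the Hammersley-Clifford Theorem (Lauritzen 1996), and disagree in general (Moussouris 1974). Geiger, Meek, and Sturmfels (2002, 2006) identified the binomial equations and the support condition that account for the difference. The work closest to ours is by Kahle, Rauh, and Sullivant (2014). They decomposed the global Markov ideal for binary cycles and some complete bipartite graphs, and they used orthogonal Latin squares to build what we call connected codes, of size $q^2$. Chandgotia and Meyerovitch (2016) found shift-invariant Markov fields on $\mathbf Z^2$ with infinitely many parameters. Vandermeulen, Tai, and Aragam (2024) gave upper bounds on the cost of estimating Markov densities that may vanish. In graph theory, linear spaces of vectors with connected support, or connected positive support, underlie invariants of van der Holst, Laurent, and Schrijver (1995) and Colin de Verdière (1998).

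Section 2 fixes notation and recalls two facts about treewidth. Section 3 reduces the dimension to a coding problem. Section 4 proves the lower bounds in (1) and treats the grid. Section 5 proves undecidability, and Section 6 poses an open problem.

## 2 Technical Background

Let $G=(V,E)$ have $n$ vertices. Two sets of vertices *touch* if they intersect or are joined by an edge. Otherwise they are *separated*. We write $N(A)$ for the set of vertices outside $A$ that have a neighbor in $A$.

The state space is $[q]^V$ with $q\ge2$, and its elements are called *words*. Two words have the *difference set* $D(x,y)=\{v:x_v\ne y_v\}$. We write $x[y_A]$ for the word that agrees with $y$ on $A$ and with $x$ elsewhere.

Every global Markov statement follows from a saturated one by marginalization. Hence a distribution $P$ satisfies the global Markov property if and only if

$$P(x)P(y)=P(x[y_A])\,P(x[y_B]) \tag{2}$$

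whenever $D(x,y)$ is the union of nonempty separated sets $A$ and $B$. We then call $P$ *Markov*. The Markov distributions form a semialgebraic set, and $d(G,q)$ is its dimension. Asymptotic notation refers to $q\to\infty$ with $G$ fixed.

**Example 1** *For the four-cycle $X_1-X_2-X_3-X_4-X_1$, give $(X_1,X_2,X_3)$ an arbitrary distribution and put $X_4=X_3$. Then $X_3$ is constant given $(X_2,X_4)$, and $X_4$ is constant given $(X_1,X_3)$. Both independence statements hold, so $d(G,q)\ge q^3-1$. The distributions that factor have only $4q(q-1)$ parameters.*

A *bramble* is a family, possibly empty, of nonempty connected vertex sets that pairwise touch. A set $W\subseteq V$ is *well-linked* if any two subsets of $W$ of the same size $a$ are joined by $a$ vertex-disjoint paths. We use two facts about the treewidth $\operatorname{tw}(G)$ (Seymour and Thomas 1993; Reed 1997; see Harvey and Wood 2017):

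- For every bramble, some set of at most $\operatorname{tw}(G)+1$ vertices meets all its members.
- There is a well-linked set of $\operatorname{tw}(G)+1$ vertices.

## 3 Distributions that are Markov

In this section we express $d(G,q)$ in terms of codes. A set $C\subseteq[q]^V$ is a *connected code* if $D(x,y)$ is connected for all distinct $x,y\in C$. It is a *$\mathcal B$-code* if all these difference sets belong to the bramble $\mathcal B$. Let $m(G,q)$ and $m_{\mathcal B}(q)$ be the largest sizes of such codes.

**Lemma 1** *Every distribution supported on a connected code is Markov.*

*Proof:* Each side of (2) involves two words whose difference set is the disconnected set $A\cup B$. Hence both sides vanish. //

The next lemma shows that these distributions account for the whole dimension, up to a constant. Its proof imitates the counting of standard monomials in the theory of Gröbner bases.

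**Lemma 2** *We have $d(G,q)\le\sum_{\mathcal B}m_{\mathcal B}(q)$, where $\mathcal B$ runs over the brambles of $G$.*

*Proof:* It suffices to bound the dimension of the set of Markov distributions with a given support $S$. Order the words lexicographically. For $x\in S$, let $\mathcal B(x)$ be the family of connected sets of the form $D(x,y)$ with $y\in S$ and $y<x$. Call $x$ *standard* if $\mathcal B(x)$ is a bramble.

Suppose that $x$ is not standard. There are $y,y'<x$ in $S$ for which $A=D(x,y)$ and $B=D(x,y')$ are separated. Put $z=y[y'_B]$. Then $z<y<x$, and (2) gives $P(x)P(z)=P(y)P(y')>0$. Thus $P(x)$ is determined by the values of $P$ at smaller words. By induction, $P$ is determined by its values at the standard words, so their number bounds the dimension.

Now let $x\neq y$ be standard with $\mathcal B(x)=\mathcal B(y)=\mathcal B$, and let $A$ be a component of $D(x,y)$. By (2), both $x[y_A]$ and $y[x_A]$ lie in $S$. Comparing the first coordinate in $A$ shows that $x[y_A]<x$ or $y[x_A]<y$. In either case $A\in\mathcal B$. Distinct components do not touch, so $D(x,y)=A$. Hence the standard words with $\mathcal B(x)=\mathcal B$ form a $\mathcal B$-code. //

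**Theorem 3** *If $G$ has $b$ brambles, then*

$$m(G,q)-1\ \le\ d(G,q)\ \le\ b\cdot m(G,q).$$

*The limit $\delta(G)=\lim_{q\to\infty}\log_q d(G,q)$ exists, and $d(G,q)\le b\,q^{\delta(G)}$. Moreover $\delta(G)\le\operatorname{tw}(G)+1$, and $\delta(H)\le\delta(G)$ for every minor $H$ of $G$.*

*Proof:* The displayed inequalities follow from Lemmas 1 and 2.

A maximal bramble $\mathcal B$ is closed under unions. Therefore the product of two $\mathcal B$-codes, over the product alphabet, is a $\mathcal B$-code, and

$$m_{\mathcal B}(q)\ge m_{\mathcal B}(q_0)^{\lfloor\log_{q_0}q\rfloor}.$$

It follows that $\log_q m_{\mathcal B}(q)$ converges to its supremum $\delta_{\mathcal B}$. By the two lemmas, $\delta(G)$ exists and is the largest $\delta_{\mathcal B}$, and $d(G,q)\le b\,q^{\delta(G)}$.

A $\mathcal B$-code projects injectively onto any vertex set that meets all members of $\mathcal B$. Hence $\delta_{\mathcal B}\le\operatorname{tw}(G)+1$.

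Finally, take a connected code for a minor $H$. Repeat each letter on the connected set of $G$ that is contracted to its vertex, and put a fixed letter on the deleted vertices. The result is a connected code for $G$. //

We call this the *Dimension Theorem*. Since $\delta(K_k)=k$, it gives $\delta(G)=\operatorname{tw}(G)+1$ for chordal graphs and for graphs of treewidth at most three.

**Example 2** *The model of $s$ non-interacting pairs (Geiger, Meek, and Sturmfels 2002) has $2s$ vertices and the non-edges $\{i,i+s\}$. These pairs are its only disconnected sets. Hence $x_1+\cdots+x_s\equiv0\pmod q$ defines a connected code. The treewidth is $2s-2$, so $d(G,q)=\Theta(q^{2s-1})$, while $\omega=s$.*

The exponent can be fractional. The next proof rests on the value $5/2$ of the guessing game on the pentagon (Riis 2007), whose short derivation we include.

**Proposition 4** *Let $H$ be a five-cycle with a leaf attached to each vertex, and let $G$ be its complement. Then $d(G,q)=\Theta(q^{15/2})$.*

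*Proof:* Give the $i$-th vertex of the cycle the color $i\in\mathbf Z_5$, and give its leaf the color $i+1$. Use letters $(x_v^+,x_v^-)\in\mathbf Z_s^2$ with $s=\lfloor\sqrt q\rfloor$, and impose

$$\sum_{v\text{ of color }i}x_v^+\ +\sum_{v\text{ of color }i+2}x_v^-=0\qquad(i\in\mathbf Z_5).$$

Each unknown occurs in exactly one equation, so there are $s^{15}$ solutions. Each equation involves a clique of $G$, so no difference set has an isolated vertex. Since $H$ has no four-cycle, every disconnected set of $G$ has an isolated vertex. The code is therefore connected.

Conversely, let $C$ be a $\mathcal B$-code. Suppose that $\{u\}\in\mathcal B$ for a vertex $u$ of the cycle. Then no difference set is contained in the three $H$-neighbors of $u$, so $|C|\le q^7$.

Otherwise, fix the letters at the five leaves. The other vertices induce a cycle $1,2,3,4,5$ in $G$. In the remaining words each letter is determined by its two neighbors on this cycle. Let $h$ denote entropy in base $q$ under the uniform distribution on these words. Then $h(12345)=h(1234)$ and $h(12345)=h(235)\le h(23)+1$. By submodularity,

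$$2h(12345)-1\le h(1234)+h(23)\le h(123)+h(234)=h(13)+h(24)\le4.$$

Hence $|C|\le q^5q^{5/2}$, and Lemmas 1 and 2 finish the proof. //

## 4 Treewidth

In this section we construct linear connected codes. Suppose that, for every large prime $p$, there is a subspace of $(\mathbf F_p^N)^V$ of dimension at least $K$ whose nonzero vectors have connected support. Choosing $p$ between $q^{1/N}/2$ and $q^{1/N}$ gives $d(G,q)=\Omega(q^{K/N})$.

Our first construction places generic equations on vertices and edges, in the spirit of the graph codes of Tanner (1981). A linear program chooses the number of equations.

Fix a nonempty set $W\subseteq V$, and call $U\subseteq V$ *light* if $|U\cap W|\le|W|/2$. Let $e$ run over the singletons and the edges of $G$. Define

$$\tau=\max\Big\{n-\sum_e z_e\ :\ z\ge0,\ \ \sum_{e\cap U\ne\emptyset}z_e\ge|U|\text{ for all light }U\Big\}. \tag{3}$$

This program is feasible and bounded.

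**Lemma 5** *We have $\delta(G)\ge\tau$.*

*Proof:* Take a rational optimum $z$ and a common denominator $N$. Form a matrix with $N$ columns for each vertex $v$ and $Nz_e$ rows for each $e$. Its entries are independent indeterminates where $v\in e$, and zero elsewhere.

Subsets of light sets are light. By (3) and Hall's marriage theorem, the columns of a light set can be matched to distinct rows through nonzero entries. Hence these columns have a nonzero minor of full size. Substitute integers that keep one such minor nonzero for each light set. For a large prime $p$, the kernel $C$ over $\mathbf F_p$ has dimension at least $N\tau$ and contains no nonzero vector with light support.

Let $x\in C$. Each $e$ meets at most one component of the support of $x$. The restriction of $x$ to a component therefore lies in $C$, and so that component contains more than half of $W$. There can be only one such component. //

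To estimate $\tau$ we use Theorem 1 of Arora, Rao, and Vazirani (2009), which Feige, Hajiaghayi, and Lee (2008) applied to vertex separators. It provides a constant $c_0>0$ with the following property. Let $\xi_1,\dots,\xi_k$, with $k\ge2$, be unit vectors whose squared distances obey the triangle inequality, and suppose that $\sum_{i,j}\|\xi_i-\xi_j\|^2\ge k^2$. Then there are two sets of at least $c_0k$ indices each such that all squared distances between them are at least $c_0/\sqrt{\log k}$.

**Theorem 6** *The inequalities (1) hold for every graph with at least one edge.*

*Proof:* The upper bound is in Theorem 3. Let $W$ be well-linked of size $k$. Linear programming duality gives weights $y_U\ge0$ on the light sets with

$$\sum_{U\cap e\ne\emptyset}y_U\le1\ \text{ for all }e,\qquad \tau=n-\sum_Uy_U|U|.$$

Put $s_v=1-\sum_{U\ni v}y_U\ge0$, so that $\tau=\sum_vs_v$. For each edge $uv$,

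$$\sum_{U\ni v,\ U\not\ni u}y_U\le s_u. \tag{4}$$

Since $W$ is well-linked, at least $|U\cap W|$ edges leave a light set $U$. Summing (4) over the ordered pairs of adjacent vertices gives

$$k-\tau\le\sum_{v\in W}(1-s_v)=\sum_Uy_U|U\cap W|\le\Delta\tau .$$

Thus $\tau\ge k/(\Delta+1)$.

Next define a unit vector $\xi_v$ with one coordinate for each light set and one for each vertex. Its entries are $\sqrt{y_U}$ at each $U\ni v$, $\sqrt{s_v}$ at $v$, and zero elsewhere. The squared distances form a non-negative combination of cut metrics, so they obey the triangle inequality. By (4), $\|\xi_u-\xi_v\|^2\le2(s_u+s_v)$ for every edge $uv$. Furthermore,

$$\sum_{u,v\in W}\langle\xi_u,\xi_v\rangle=\sum_Uy_U|U\cap W|^2+\sum_{v\in W}s_v\le\frac k2\Big(\sum_Uy_U|U\cap W|+\sum_{v\in W}s_v\Big)=\frac{k^2}2 .$$

The cited theorem therefore applies to the vectors indexed by $W$. The two sets it provides are joined by at least $c_0k$ disjoint paths. Along each path, the triangle inequality gives $4\sum s_v\ge c_0/\sqrt{\log k}$. Hence $\tau\ge c_0^2k/(4\sqrt{\log k})$. Now apply Lemma 5. //

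The code of Lemma 5 is defined by conditions on vertices and edges. It is therefore a *nice* support in the sense of Geiger, Meek, and Sturmfels. Thus the lower bounds persist when the support condition of their Factorization Theorem is imposed along with the independence statements. The remaining binomials of the toric ideal are what lower the exponent to $\omega$.

For the square grid a different code attains the upper bound. It uses the kernel of a Kronecker difference, a device known from minimum rank problems (AIM Work Group 2008). The point to be proved is that the supports are connected.

**Lemma 7** *For every large prime $p$ there is an $r$-dimensional space of $r\times r$ matrices over $\mathbf F_p$ in which the support of each nonzero matrix is connected in the grid and contains a full row and a full column.*

*Proof:* Consider tridiagonal matrices $T$ with diagonal $a_1,\dots,a_r$, subdiagonal $b_2,\dots,b_r$, and ones on the superdiagonal. The characteristic polynomials of the leading blocks satisfy

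$$\chi_i=(t-a_i)\chi_{i-1}-b_i\chi_{i-2}.$$

If all $b_i\ne0$, then $\chi_r$ and $\chi_{r-1}$ are coprime, and the Euclidean algorithm recovers $T$ from them. So $T\mapsto(\chi_r,\chi_{r-1})$ is a birational map over $\mathbf Q$ to the space of pairs of monic polynomials of degrees $r$ and $r-1$. Its inverse $R$ is regular at the image of any $T$ with all $b_i\neq0$.

We claim that a generic $T$ shares no eigenvalue with a proper principal submatrix. Such a submatrix is a direct sum of blocks on intervals. It suffices to give, for each proper interval $[i,j]$, one $T$ that shares no eigenvalue with that block. By symmetry assume $j<r$. Take $b_{i+1},\dots,b_{j+1}$ nonzero and the other subdiagonal entries zero. The blocks on $[i,j]$ and $[i,j+1]$ have no common eigenvalue. The other eigenvalues of $T$ are the remaining diagonal entries, which we choose freely. This proves the claim. Fix such a generic matrix $T_0$, with all $b_i\ne0$ and with eigenvalues $\lambda_1,\dots,\lambda_r$.

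Now let $\chi,\psi,\psi'$ be monic of degrees $r,r-1,r-1$ with indeterminate coefficients. Put $T=R(\chi,\psi)$ and $T'=R(\chi,\psi')$, and consider the operator

$$L(x)=Tx-xT'$$

on $r\times r$ matrices. An entry of $L(x)$ involves only the same entry of $x$ and its neighbors in the grid. For a set $A$ of positions, let $L_A$ be the corresponding principal submatrix of $L$.

Suppose that $A$ contains no full column. By birationality we may take the free entries of $T'$ and the coefficients of $\psi$ as the independent variables. Specialize $T'$ to the upper bidiagonal matrix with diagonal $\lambda_1,\dots,\lambda_r$, and specialize $\psi$ to the polynomial $\chi_{r-1}$ of $T_0$. Then $T$ is regular at this point and equals $T_0$. The matrix $L_A$ becomes block triangular, with one block for each column $j$. That block is a proper principal submatrix of $T_0-\lambda_jI$, so it is nonsingular. Hence $\det L_A$ is a nonzero rational function. Exchanging the roles of $T$ and $T'$ gives the same conclusion when $A$ contains no full row.

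Choose rational $\chi,\psi,\psi'$ so that $T$ and $T'$ are defined, all these determinants are nonzero, and $\chi$ has distinct roots. Then $T$ and $T'$ have the same $r$ distinct eigenvalues, so $\ker L$ has dimension $r$. Modulo a large prime the determinants stay nonzero, and the kernel has dimension at least $r$.

If $A$ is a component of the support of a kernel vector $x$, then $L_Ax_A=0$. So $A$ contains a full row and a full column. Any two such sets intersect, and hence the support is connected. //

**Theorem 8** *For the $s\times s$ grid with $s\ge2$, we have $d(G,q)=\Theta(q^{s+1})$.*

*Proof:* The treewidth is $s$, which gives the upper bound. Place the code of Lemma 7 on the first $s-1$ rows and columns. Repeat one free letter along the last row, and another along the rest of the last column. Nonempty supports in these three parts are connected and pairwise adjacent. This is a connected code of dimension $s+1$. //

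## 5 Undecidability

We now show that the graphs with $\delta(G)=\operatorname{tw}(G)+1$ cannot be recognized by an algorithm.

A function on the subsets of a finite set $F$ is *almost entropic* if it is a limit of functions $A\mapsto H(\xi_A)$, where $(\xi_e)_{e\in F}$ are random variables with finitely many values. A matroid is almost entropic if its rank function is. We use three known results:

- The almost entropic functions form a closed convex cone (Zhang and Yeung 1997).
- No algorithm decides whether a given integer-valued function is almost entropic (Yashfe 2025).
- An integer polymatroid is almost entropic if and only if its free expansion, a matroid computable from it, is almost entropic (Matúš 2007).

Hence no algorithm decides whether a matroid is almost entropic.

Matroids have been encoded in index coding problems by El Rouayheb, Sprintson, and Georghiades (2010). There the decoding requirements may be prescribed freely. Here they are dictated by all the separations of an undirected graph, and a different construction is needed.

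Let $M$ be a matroid on $F$ with rank function $\rho$. Put $\ell=\rho(F)$ and $r=|F|-\ell$. We assume $r\ge1$, since free matroids are almost entropic. A *cobasis* is the complement of a basis, and subsets of cobases are *coindependent*. A *cocircuit* is a minimal set that is not coindependent, or equivalently the complement of a hyperplane. It has between $1$ and $r+1$ elements.

The vertex set of the graph $G_M$ is the disjoint union of the following sets:

- the ground set $F$;
- for each cocircuit $K$, a set $Y_K=\{(K,i):1\le i\le r+1-|K|\}$ and a set $Z_K$ of $r+1$ vertices;
- for each cobasis $B$, a set $Z_B$ of $r+1$ vertices.

The non-edges are the pairs in $K\times Y_K$, in $Y_K\times Z_K$, and in $B\times Z_B$. All other pairs are edges. Let $Y$ be the union of the sets $Y_K$, and let $Z$ be the union of the sets $Z_K$ and $Z_B$. Then $F$, $Y$ and $Z$ are cliques. Let $\mathcal A$ consist of the nonempty sets that are coindependent in $F$ or contained in some $Y_K$.

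**Lemma 9** *Of any two nonempty separated sets in $G_M$, at least one belongs to $\mathcal A$. Moreover $\operatorname{tw}(G_M)+1=n-r$.*

*Proof:* If one of the two sets meets $Z$, then the other lies in a cobasis or in some $Y_K$. Otherwise one set $A$ lies in $F$ and the other set $A'$ lies in $Y$. If $A$ is not coindependent, it contains a cocircuit $K_0$. Every $(K,i)\in A'$ then has $K\supseteq A\supseteq K_0$. Thus $K=K_0$, and $A'\subseteq Y_{K_0}$.

For a cobasis $B$, the two bags $V\setminus B$ and $V\setminus Z_B$ form a tree decomposition. Hence $\operatorname{tw}(G_M)+1\le n-r$.

By the first assertion, the connected sets outside $\mathcal A$ form a bramble. It remains to show that every set $U$ of $r+1$ vertices contains a member of it. If $U$ meets $Z$, a single vertex serves. If $U$ is connected, then $U$ serves, because sets in $\mathcal A$ have at most $r$ elements. Otherwise the components of $U$ are $U\cap F$ and $U\cap Y$. If both were in $\mathcal A$, we would have $U\cap Y\subseteq Y_K$ and $U\cap F\subsetneq K$ for some $K$, and hence $|U|\le r$. //

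**Lemma 10** *If $\delta(G_M)=n-r$, then $M$ is almost entropic.*

*Proof:* By the proof of Theorem 3, some bramble $\mathcal B$ has codes of size $q^{n-r-o(1)}$. Take the entropy functions, in base $q$, of the uniform distributions on these codes. Let $h$ be a limit point of them. Then $h(V)=n-r$ and $h(A)\le|A|$ for all $A$.

Call a set $A$ *small* if it contains no member of $\mathcal B$. If two codewords agree on $N(A)$ but not on $A$, their connected difference set lies in $A$. So the letters on a small set $A$ are determined by those on $N(A)$. In particular $n-r=h(V\setminus A)\le n-|A|$, and small sets have at most $r$ elements. Of two separated sets, at least one is small. Since $Z_B$ and $Z_K$ have $r+1$ elements, every cobasis $B$ and every $Y_K$ is small.

For $A\subseteq F$ put

$$g(A)=h\big(A\cup(V\setminus F)\big)-h(V\setminus F).$$

This is a limit of conditional entropy functions, which are averages of entropy functions. Hence $g$ is almost entropic, and $g(A)\le|A|$. We show that $g=\rho$.

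Let $J$ be a basis. Since $F\setminus J$ is small,

$$\ell\ge g(J)=g(F)=n-r-h(V\setminus F)\ge n-r-(n-|F|)=\ell .$$

Thus $h(V\setminus F)=n-|F|$ and $g(J)=g(F)=\ell$. By subadditivity, $g(I)=|I|$ for each independent set $I$. By monotonicity, $g\ge\rho$.

Let $K$ be a cocircuit. The set $Y_K$ is small and has no neighbor in $K$, so

$$h(V\setminus K)=h\big(V\setminus(K\cup Y_K)\big)\le n-r-1.$$

Hence $g(F\setminus K)\le\ell-1$. This bounds $g$ on every hyperplane.

We prove $g(A)\le\rho(A)$ for flats $A$ by downward induction. For $A\ne F$, choose $e\notin A$. Let $A'$ be the closure of $A\cup\{e\}$, and let $Q$ be a hyperplane that contains $A$ but not $e$. The set $A'\cup Q$ spans $M$, so submodularity gives

$$g(A)\le g(A')+g(Q)-g(A'\cup Q)\le(\rho(A)+1)+(\ell-1)-\ell=\rho(A).$$

Monotonicity extends the inequality to all sets. //

For the converse we first show how to turn approximate determination into exact determination. Given a set $S$ of words and $x\in S$, let $L_A(x)$ be the number of distinct restrictions $y_A$ among the words $y\in S$ that agree with $x$ on $N(A)$.

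**Lemma 11** *The set $S$ contains a connected code for $G_M$ of size at least $\sum_{x\in S}\prod_{A\in\mathcal A}L_A(x)^{-1}$.*

*Proof:* For each $A\in\mathcal A$ and each pattern on $N(A)$ that occurs in $S$, choose one of the patterns on $A$ that occur with it, uniformly and independently. Keep the words that agree with all the choices. The stated sum is the expected number of words kept.

Suppose that two kept words had a disconnected difference set. By Lemma 9 it splits into two separated parts, one of which is a set $A\in\mathcal A$. The two words agree on $N(A)$, hence on $A$, which is a contradiction. //

**Lemma 12** *If $M$ is almost entropic, then $\delta(G_M)\ge n-r$.*

*Proof:* Fix $\varepsilon>0$. For arbitrarily large $q$ there is a set $C\subseteq\mathbf Z_q^F$ whose projections $C_A$ satisfy

$$q^{\rho(A)-\varepsilon}\le|C_A|\le q^{\rho(A)+\varepsilon}\qquad(A\subseteq F), \tag{5}$$

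and for which the fibers of each map $C\to C_A$ have equal size.

This is the usual construction by types (Chan and Yeung 2002). Take variables with rational joint probabilities whose entropies, in bits, are within $\eta$ of $\rho$. Let $C$ consist of all sequences of $N$ outcomes with exactly this empirical distribution. Then $|C_A|=2^{NH(\xi_A)-o(N)}$, and the fibers are equal because the symmetric group acts transitively on $C$. Each position in $F$ uses at most $q=\lceil2^{(1+\eta)N}\rceil$ letters. Small $\eta$ and large suitable $N$ give (5).

For $v\in\mathbf Z_q^Y$ define $\sigma(v)\in\mathbf Z_q^r$ by $\sigma(v)_i=\sum_Kv_{(K,i)}$, where the sum is over those $K$ with $(K,i)\in Y$. Choose a uniformly random function $t:\mathbf Z_q^r\to\mathbf Z_q^F$, and put

$$S=\big\{(c+t(\sigma(v)),\,v,\,z)\ :\ c\in C,\ v\in\mathbf Z_q^Y,\ z\in\mathbf Z_q^Z\big\}.$$

Distinct triples $(c,v,z)$ give distinct words, so $|S|\ge q^{n-r-\varepsilon}$. Fix a triple, let $x$ be its word, and write $\sigma=\sigma(v)$. We claim that

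$$\mathbf E\,L_A(x)\le2q^{2\varepsilon}\qquad\text{for all }A\in\mathcal A. \tag{6}$$

Consider a word $y\in S$ that agrees with $x$ on $N(A)$. Let $(c',v',z')$ be its triple, and put $\sigma'=\sigma(v')$.

Suppose first that $A$ is coindependent. Then $N(A)$ contains $F\setminus A$ and every $(K,i)$ with $A\not\subseteq K$. If $A\subseteq K$, then $|K|\ge|A|+1$, so $i\le r-|A|$. Hence $\sigma'$ can differ from $\sigma$ only in its first $r-|A|$ coordinates. The restriction $y_A$ is determined by the pair $(\sigma',c')$, which must satisfy

$$c'+t(\sigma')=c+t(\sigma)\quad\text{on }F\setminus A.$$

For $\sigma'=\sigma$ there are at most $q^{2\varepsilon}$ choices of $c'$, by (5), because $F\setminus A$ spans $M$. A given pair with $\sigma'\ne\sigma$ satisfies the equation with probability $q^{-(\ell+r-|A|)}$, and there are at most $q^{r-|A|}q^{\ell+\varepsilon}$ such pairs. Thus $\mathbf E\,L_A(x)\le q^{2\varepsilon}+q^{\varepsilon}$.

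Suppose next that $A\subseteq Y_K$. Then $N(A)$ contains $F\setminus K$ and $Y\setminus A$. There are at most $q^{r+1-|K|}$ candidates for $y_A$, and each candidate other than $x_A$ determines a value $\sigma'\ne\sigma$. It can occur only if the restriction of $c+t(\sigma)-t(\sigma')$ to $F\setminus K$ lies in $C_{F\setminus K}$. By (5), this has probability at most

$$q^{\ell-1+\varepsilon}\,q^{-(\ell+r-|K|)}=q^{\varepsilon-(r+1-|K|)}.$$

Thus $\mathbf E\,L_A(x)\le1+q^\varepsilon$, and (6) is proved.

The product $\prod_AL_A^{-1}$ is a convex function of the positive variables $L_A$. By Jensen's inequality and Lemma 11, some choice of $t$ gives a connected code of size at least $q^{n-r-\varepsilon}(2q^{2\varepsilon})^{-|\mathcal A|}$. Let $q\to\infty$ and then $\varepsilon\to0$. //

Lemmas 9, 10 and 12, with the upper bound of Theorem 3, give the main result of this section.

**Theorem 13** *We have $\delta(G_M)=\operatorname{tw}(G_M)+1$ if and only if $M$ is almost entropic. Consequently, no algorithm decides, given a graph $G$, whether $d(G,q)=q^{\operatorname{tw}(G)+1-o(1)}$.*

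**Corollary 14** *For each integer $k$, the graphs with $\delta(G)<k$ are characterized by a finite list of excluded minors. No algorithm computes such a list from $k$.*

*Proof:* The class is minor-closed by Theorem 3, and every minor-closed class has such a list (Robertson and Seymour 2004). Computing the list for $k=\operatorname{tw}(G)+1$ would decide the problem in Theorem 13. //

## 6 An open problem

Theorem 13 concerns exact equality and leaves room for a sharper form of (1).

**Open problem:** Is there an absolute constant $c>0$ such that $\delta(G)\ge c\operatorname{tw}(G)$ for every graph $G$?

Theorem 6 gives such a constant for each bound on the degree. There is also one for planar graphs, and for every other class that excludes a minor.

**Proposition 15** *For every graph $H$ there is $c_H>0$ such that $\delta(G)\ge c_H\operatorname{tw}(G)$ whenever $G$ has no $H$-minor.*

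*Proof:* Such a graph has a square grid minor whose side is at least a constant multiple of its treewidth, with the constant depending only on $H$ (Demaine and Hajiaghayi 2008). Apply Theorems 3 and 8. //

**Remark.** The pairwise Markov property behaves quite differently. Its equations vanish on every distribution supported on a code of minimum distance three. For a prime $p>n$, the equations $\sum_ix_i=\sum_i i\,x_i=0$ define such a code in $\mathbf F_p^n$. The pairwise Markov distributions therefore have dimension $\Omega(q^{n-2})$ for every graph.
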